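# Generic Convergence and Ackermann-Type Worst-Case Complexity of Block Kaczmarz Methods with Cluster Representatives on Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The block Kaczmarz method of Ai and Li clusters the equations into $p$ blocks and selects a block from the residual of one representative per cluster. We ask what is lost when one row stands for its block. For consistent linear systems, we prove that almost every choice of representatives gives convergence. The worst-case number of iterations needed to gain $m$ bits is then $O(m^2\log m)$ for $p=3$, $e^{O(m\log m)}$ for $p=4$, and at most level $p-2$ of the Ackermann hierarchy for $p\ge5$. For suitable row spaces, open sets of representatives attain these bounds, apart from the two factors $\log m$. For $p\ge4$, the lower bounds concern the worst selections that the rule permits. We also give a positive definite linear complementarity problem of order five on which every run from an open set of starting points converges by a power law. All results assume exact arithmetic.

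**Keywords:** Kaczmarz method; clustering algorithm; complementarity problem; iteration complexity; Ackermann hierarchy

**MSC:** 65F10; 65H10; 90C33

## 1. Introduction

Contact forces in robotic grasping are often computed from a linear complementarity problem. Ai and Li [1] solve its Fischer–Burmeister reformulation by a block Kaczmarz method. They partition the Jacobian rows by K-means and keep the row nearest to each centroid. Only these representative rows decide which block is used, although the update involves the entire block.

The selection rule comes from single-row methods. Ansorge [2] studied the largest-residual rule, Strohmer and Vershynin [3] proved a linear rate for random selection, and Bai and Wu [4] combined the two ideas.

For blocks, Needell and Tropp [5] obtained a linear rate under random selection. Gower et al. [6] did so for adaptive rules that evaluate the loss of each whole block, and Patel et al. [7] for adaptive rules satisfying a uniform exploration hypothesis. Li, Mo and Ye [8] used clustering to construct blocks, and Jiang, Zhang and Yin [9] applied the greedy rule to K-means centers. The analyses in [5–7] do not settle selection by fixed representatives, because the representative residuals can all vanish at a point that is not a solution.

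One might expect such points to be exceptional and harmless. We show that the iteration can approach them, relative to the size of the error, again and again. Our results are as follows.

- On linear systems, the method converges for almost every choice of representatives, and for almost every matrix, with iteration bounds for every $p$ (Theorem 1).
- For each $p\ge4$, there are row spaces and an open set of representatives for which the worst permitted runs reach level $p-2$ of the Ackermann hierarchy (Theorem 2).
- With three blocks in $\mathbb R^6$, *every* run can be sublinear. The error is $e^{-\Theta(\sqrt k)}$ for an open set of representatives, and follows a power law for certain integer data (Theorem 3). Hence the linear rate stated in [1, Theorem 1] does not hold.
- On positive definite complementarity problems of order five, a power law with an arbitrarily small exponent occurs on an open set of starting points (Theorem 4).

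The closest earlier ideas are the bounds of Güntürk and Thao [10] on the number of large steps in products of projections, and the theorem of Hardt and Woodruff [11] that adaptive queries defeat a fixed linear sketch. Here the iteration itself generates the queries.

Section 2 fixes the notation, Section 3 proves the general bounds, Section 4 gives explicit examples, and Section 5 concludes.

## 2. Problem Description and Preliminaries

The complementarity problem $z\ge0$, $w=Mz+q\ge0$, $z^Tw=0$ is equivalent to
$$\Phi(z)=0,\qquad \phi_i(z)=\sqrt{z_i^2+w_i^2}-z_i-w_i .$$
Until Section 4.2 we consider a consistent linear system $Ax=b$, whose Jacobian is constant. Its partition into $p\ge2$ blocks is fixed.

**Definition 1.** A *representative* $c_i$ of block $i$ is a nonzero linear combination of its Jacobian rows, such as one row or the centroid. Let $\hat r_i$ be the same combination of its residuals. Put $d_i=|\hat r_i|/\|c_i\|$ and $D=\max_i d_i$.

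**Definition 2** (cf. [12]). Let $0<\theta\le1$. A step using block $i$ is *$\theta$-greedy* if $d_i\ge\theta D$. A *$\theta$-run* is a sequence of such steps.

Let $V_i$ be the row space of block $i$. Let $P_i$ and $Q_i$ be the orthogonal projections onto $V_i$ and $V_i^\perp$. If $x^*$ is the solution nearest to $x_0$, the error $e_k=x_k-x^*$ satisfies
$$e_{k+1}=Q_{i_k}e_k,\qquad d_i(e)=|\langle c_i,e\rangle|/\|c_i\|.$$
We work inside $V_1+\dots+V_p$ and assume $e_0\ne0$. For $I\subseteq[p]$, let $Q_I$ project onto $\bigcap_{i\in I}V_i^\perp$, so that $Q_{[p]}=0$. For a word $w$ in the letters $1,\dots,p$, let $Q_w$ be the corresponding product of projections.

**Definition 3.** The *worst-case iteration count* $N(m)$ is the supremum, over all $\theta$-runs from $e_0$, of the first $k$ with $\|e_k\|\le2^{-m}\|e_0\|$. The *Ackermann hierarchy* is
$$F_1(m)=2m,\qquad F_{j+1}(m)=F_j^{(m)}(1),$$
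where the superscript denotes iteration. Thus $F_2(m)=2^m$, and $F_3(m)$ is a tower of $m$ twos.

Constants $C$ may depend on the data and on $\theta$, but not on the run. We write $a\asymp b$ if $a/b$ lies between two positive constants.

The first lemma is classical in finite dimensions (cf. [10,13]).

**Lemma 1.** There is $\lambda\in(0,1)$ such that $\|Q_we-Q_Ie\|\le\lambda\|e-Q_Ie\|$ whenever $I$ is the set of letters of $w$.

**Proof.** Put $\Delta^2=\|e\|^2-\|Q_we\|^2$. Since $\|Q_we-Q_Ie\|^2=\|e-Q_Ie\|^2-\Delta^2$, it suffices to show $\|e-Q_Ie\|\le C\Delta$. This is clear for $|I|=1$.

Otherwise, let $w'$ be the longest prefix missing a letter $j\in I$, and put $I'=I\setminus\{j\}$. By induction, $\|e-Q_{I'}e\|\le C\Delta$. Hence $\|e-Q_{w'}e\|\le2C\Delta$. The next step has length at most $\Delta$, so $\|P_je\|\le(2C+1)\Delta$. The seminorms $\|e-Q_Ie\|$ and $\|e-Q_{I'}e\|+\|P_je\|$ have the same kernel and are therefore equivalent. ∎

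The second lemma shows that K-means places no restriction on the subspaces or on distinct representatives.

**Lemma 2.** Given distinct nonzero $c_i\in V_i$, there is a matrix whose unique optimal K-means partition into $p$ clusters has row spaces $V_i$. In each cluster, $c_i$ is both the centroid and the row nearest to it. The clusters can be made arbitrarily tight.

**Proof.** Give block $i$ the rows $c_i$ and $c_i\pm\varepsilon f$, where $f$ runs through a basis of $V_i$. This partition costs $O(\varepsilon^2)$. Every other partition into $p$ clusters mixes two blocks, so its cost stays bounded below as $\varepsilon\to0$. ∎

## 3. The Representative-Based Block Kaczmarz Method and Convergence Analysis

In the notation above, the method BNSNGRK_k of [1] reads as follows. We use exact derivatives.

**Algorithm 1** ([1]). Repeat:

1. Cluster the Jacobian rows by K-means, and take as $c_i$ the row nearest to the $i$th centroid.
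2. With $\omega_i=\|c_i\|^2/\sum_j\|c_j\|^2$, form $\mathcal U=\{i: d_i^2\ge\frac12(D^2+\sum_j\omega_jd_j^2)\}$.
3. Draw $i\in\mathcal U$ with probability proportional to $\hat r_i^2$.
4. Project onto the linearized equations of block $i$.

Every step of Algorithm 1 is $2^{-1/2}$-greedy.

### 3.1. Upper Bounds

Call a word $i_0\cdots i_{k-1}$ *reduced* if consecutive letters differ. A *turn* is a position $l\ge2$ with $i_l\ne i_{l-2}$. For a reduced word of length $k$ with $r$ turns, put
$$h(w)=(r+2)\log\bigl(2p(k+1)\bigr).$$

**Lemma 3.** Fix $V_1,\dots,V_p$ and $e_0$. For almost every $(c_1,\dots,c_p)\in\prod_iV_i$, there is $\gamma>0$ such that
$$D(u)\ge\gamma e^{-h(w)}\|u\|,\qquad u=Q_IQ_we_0,\tag{1}$$
for all reduced words $w$ and all $I\subseteq[p]$, including $I=\emptyset$.

**Proof.** At most $p^{r+2}k^r$ words have length $k$ and $r$ turns. Hence $\sum_we^{-h(w)}<\infty$.

Let $c_j/\|c_j\|$ be uniform on the unit sphere of $V_j$. If $P_ju\neq0$, then
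$$\Pr\{d_j(u)\le t\|P_ju\|\}\le Ct .$$
The vectors $u$ do not depend on the representatives. By the Borel–Cantelli lemma, almost surely only finitely many triples $(j,I,w)$ violate $d_j(u)\ge e^{-h(w)}\|P_ju\|$. Almost surely none of these has $d_j(u)=0$. Since $\max_j\|P_ju\|$ is a norm, (1) follows. ∎

Assume (1). While $e_k\ne0$, induction shows that $D(e_k)>0$ and that the word of a $\theta$-run is reduced, because the block just used has $d_i=0$. Write $h(k)$ for the value of $h$ on the first $k$ letters.

Put $\bar\lambda^2=(1+\lambda^2)/2$. Call the window of steps $k,\dots,K-1$ *slow* if $\|e_K\|>\bar\lambda\|e_k\|$. Subwindows of a slow window are slow. If a window has letter set $I$, cut it from the left into shortest segments containing all of $I$, called *pieces*, and a remainder.

**Lemma 4.** Under (1), a slow window of a $\theta$-run starting at $k$ has at most $p-1$ distinct letters and at most $Ch(k)$ pieces.

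**Proof.** Put $u=Q_Ie_k$. Lemma 1 gives
$$\|e_K\|^2\le\|u\|^2+\lambda^2(\|e_k\|^2-\|u\|^2).$$
Slowness therefore implies $\|u\|^2>\frac12\|e_k\|^2$. In particular, $I\ne[p]$.

Suppose that piece number $n+1$ starts at time $l$. Then $\|e_l-u\|\le\lambda^n\|e_k\|$. Since $c_{i_l}\perp u$,
$$\theta\bigl(D(u)-\|e_l-u\|\bigr)\le\theta D(e_l)\le d_{i_l}(e_l)\le\|e_l-u\|.$$
By (1), $\theta\gamma e^{-h(k)}\le2\sqrt2\,\lambda^n$. ∎

**Theorem 1.** Fix $V_1,\dots,V_p$, $e_0$ and $\theta\in(0,1]$. For almost every choice of representatives, every $\theta$-run converges to $x^*$. Moreover, there is an integer $C$ such that, for $m\ge2$,
$$N(m)\le\begin{cases}Cm,&p=2,\\ Cm^2\log m,&p=3,\\ \exp(Cm\log m),&p=4,\\ F_{p-2}(Cm),&p\ge5.\end{cases}$$
For fixed $x_0\neq\bar x$, the same holds for almost every matrix $A$ of a given size, with $b=A\bar x$, for every partition and with rows or centroids as representatives.

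**Proof.** Assume (1). If $\|e_k\|$ had a positive limit, then from some time $k$ on all windows would be slow, and every letter used would recur infinitely often. Windows starting at $k$ would then have arbitrarily many pieces, contrary to Lemma 4. This proves convergence.

Put $k_0=0$. Unless the error has vanished, let $k_{m+1}$ be the first time at which it is at most $\bar\lambda\|e_{k_m}\|$. The steps between $k_m$ and $k_{m+1}$ form a slow window followed by one step. It suffices to bound $k_m$ uniformly over runs. For $p=2$, a slow window has length at most one.

A reduced word on two letters alternates. It has no internal turns, and its pieces have length two. Hence a slow two-letter window starting at $k$ has length at most $Ch(k)$.

*Three blocks.* There are at most $3m$ turns before $k_m$. Thus $k_{m+1}-k_m\le C(m+1)\log(k_m+2)$, which gives $k_m=O(m^2\log m)$.

*Four blocks.* Each piece of a three-letter window is an alternating word followed by one letter, so it adds at most three turns. A slow window from $k$ to $K$ with at most three letters therefore satisfies
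$$h(K)\le Ch(k)\log(K+2),\qquad K-k\le Ch(k)h(K).\tag{2}$$
These bounds persist if one more step is appended. It follows that
$$h(k_m)\le\bigl(C\log(k_m+2)\bigr)^{m+1},\qquad k_m\le Cm\,h(k_m)^2.$$
Hence $\log k_m\le Cm\log\log(k_m+16)$, and $\log k_m=O(m\log m)$.

*Five or more blocks.* Say that an increasing function $G$ *bounds $r$ letters* if, for all large $k$, every slow window with at most $r$ letters that starts by time $k$ has $K<G(k)$. Since $h(k)=O(k\log k)$, (2) shows that $k^3$ bounds three letters.

A piece without its last step has one letter fewer than its window. For large $k$ there are fewer than $k^2$ pieces. So if $G$ bounds $r$ letters, then $k\mapsto G^{(k^2)}(k)$ bounds $r+1$ letters. In particular, $F_2^{(3)}$ bounds four letters. For $j\ge2$ and large $k$,
$$F_j^{(3k^2)}(k)\le F_{j+1}(3k^2+k)\le F_{j+1}^{(3)}(k).$$
Thus $F_{p-3}^{(3)}$ bounds $p-1$ letters, and $k_m\le F_{p-3}^{(3m)}(C)\le F_{p-2}(3m+C)$.

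For the last assertion, give $A$ independent standard Gaussian entries. Fix a partition and a choice of rows or centroids. Conditionally on the $V_i$, the vector $e_0$ is fixed, and by rotation invariance the directions of the $c_i$ are independent and uniform. So (1) holds almost surely. There are only finitely many partitions and choices. ∎

### 3.2. Lower Bounds

Fix $p\ge4$. Blocks $1,2,3$ will perform binary arithmetic, and each further block will own a register. The registers are adjusted so that their contributions to the representative residuals cancel with increasing precision.

Put $U_{p+1}=\{0\}$. For $j=p,\dots,4$, put
$$U_j=\mathbb R\times\mathbb R^p\times\mathbb R^p\times U_{j+1}.$$
For $u=(a,g,\sigma,\sigma')\in U_j$, write
$$a(u)=a,\qquad g_i(u)=g_i,\qquad Gu=(0,\sigma,0,0),\qquad G'u=\sigma'.$$
Let $\mathbf 1_j=(1,0,0,0)\in U_j$ and $U=U_4\oplus\dots\oplus U_p$.

Errors will lie in a space $W\oplus U$ equipped with linear isometries $X_j:U_j\to W$. An error has *type $j$* if it equals $(X_ju_j,u)$ with $u_k=0$ for $k<j$. The *signal* of the registers is
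$$S(u)=\bigl(\langle c_i,(0,u)\rangle\bigr)_{i\le p}.$$

**Lemma 5.** There are $W$, isometries $X_j$, subspaces $V_i$ spanning $W\oplus U$, and distinct nonzero $c_i^\circ\in V_i$ of equal norm with the following properties.

(i) $U_k\perp V_i$ for $k>i$, and $\langle c_i^\circ,(0,u)\rangle=\sum_{4\le k\le i}g_i(u_k)$.

(ii) For each $\theta<1$ there are $\gamma>0$ and an integer $\ell_0$ such that the following holds whenever $\zeta=\max_i\|c_i-c_i^\circ\|$ is small enough. Let $\ell\ge\ell_0$ be an integer. Suppose that the error has type $i$, with
$$a=a(u_i)>0,\qquad\|u_i\|\le2a,\qquad\|S(u)\|\le2^{-\ell}a .$$
Let the entries of $E:U_i\to U_j$ be multiples of $2^{-\lfloor(1+\gamma)\ell\rfloor}$ of modulus at most $2^{-\ell}$. Then a finite $\theta$-run of at least $\gamma\ell$ steps leads to an error of type $j$. It replaces $u_j$ by $\frac12(u_j+Eu_i)$ and preserves $u_k$ for $k>j$. No register changes before its last step.

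We call this run a *transfer with parameter $\ell$*.

**Proof.** *Operations.* On $H_0=U\oplus U$, let $L_1,\dots,L_r$ list the maps
$$(x,y)\mapsto\bigl(x,\tfrac12(y+\Gamma x)\bigr),\qquad(x,y)\mapsto\bigl(y-a(x_i)\mathbf 1_j,\,0\bigr),\tag{3}$$
where $\Gamma$ has entries in $\{0,\pm1\}$ and $4\le i,j\le p$.

Put $H=\mathbb R\oplus H_0\oplus(H_0^2)^r$. Denote its first coordinate by $a(\cdot)$, and call the other summands slots $0,\dots,r$. Define $Y$ and $Z$ to be the identity on $\mathbb R$ and to act on the slots as follows.

- $Z$ sends $v$ in slot $0$ to $(v,0)$ in slot $1$. It shifts slot $k$ to slot $k+1$ for $1\le k<r$, and sends $(v,v')$ in slot $r$ to $v'$ in slot $0$.
- $Y$ is the identity on slot $0$. On slot $k\ge1$ it is the positive definite square root of $\begin{pmatrix}KI&L_k^T\\L_k&KI\end{pmatrix}$, with $K$ large.

Then $Z^{r+1-k}Y^2Z^k$ acts as $L_k$ on slot $0$.

*Subspaces.* Let $\varepsilon$ be a small power of two. Choose isometries $X_1,X_2,X_3:H\to W$ and $X_j:U_j\to W$ with
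$$X_2^TX_1=\varepsilon Y,\quad X_3^TX_2=\varepsilon ZY^{-1},\quad X_1^TX_3=\varepsilon I,\quad X_1^TX_j=\varepsilon R_j\ \ (j\ge4).$$
Here $R_ju$ has first coordinate $a(u)$, has $(u,0)$ in slot $0$, and is otherwise zero. All other pairs of ranges are orthogonal. The prescribed Gram matrix is positive definite for small $\varepsilon$, so these isometries exist and their ranges are independent. Let $W$ be the sum of the ranges and one extra orthogonal line.

For $i\le3$, put $V_i^\perp=X_iH\oplus U$. For $j\ge4$, let $V_j^\perp$ be the space of errors of type $j$. These spaces intersect in $\{0\}$. On an error $(w,u)$, a step $i\le3$ replaces $w$ by $X_iX_i^Tw$. A step $j\ge4$ produces type $j$ and replaces $u_j$ by $\frac12(u_j+X_j^Tw)$.

*Representatives.* Define the $U$-part of $c_i^\circ$ by (i). By independence of the ranges, its $W$-part $w_i$ can be chosen so that
$$\langle w_i,X_kv\rangle=a(v)\quad(k\ne i),\qquad\langle w_i,X_iv\rangle=\begin{cases}0,&i\le3,\\-g_i(v),&i\ge4.\end{cases}$$
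Then $c_i^\circ$ lies in $V_i$ and in no other $V_k$. Use the extra line to make the norms equal.

*The run.* From $w=X_1v$, the steps $2,3,1$ apply $\varepsilon^3Z$ to $v$, and the steps $2,1$ apply $\varepsilon^2Y^2$. Each map in (3) therefore takes $L=3r+5$ steps and carries a factor $\varepsilon^L$.

Start with step $1$. Apply $\nu$ maps of the first kind and then the map of the second kind, and finish with step $j$. Before this last step,
$$X_j^Tw=\tau_\nu\sum_{k=1}^{\nu}2^{-k}\Gamma_ku_i,\qquad\tau_\nu=\varepsilon^{L(\nu+1)+2},$$
where the digit matrices $\Gamma_k:U_i\to U_j$ are arbitrary.

Fix a small $\eta\le\frac12$, and take the largest $\nu$ with $\tau_\nu\ge2^{-\ell}/\eta$. With $\gamma=1/(2L\log_2(1/\varepsilon))$, we have $\nu=2\gamma\ell-O(1)$. For large $\ell$, the entries of $E/\tau_\nu$ are multiples of $2^{-\nu}$ of modulus at most $\frac12$. Hence the digits can be chosen to give $X_j^Tw=Eu_i$.

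It remains to check greediness. Before each step, the error is some $(X_kv,u)\in V_k^\perp$ with
$$\|v\|\le Ca(v),\qquad a(v)\ge\tau_\nu a\ge\|S(u)\|/\eta .$$
The constant is independent of $\nu$, because the averages in (3) stay bounded. Thus $d_k=0$, while every other representative has inner product $a(v)(1+O(\zeta+\eta))$ with the error. For small $\zeta$ and $\eta$, every block other than $k$ is a $\theta$-greedy choice. ∎

We use the functions
$$f_3(\ell)=\lfloor(1+\gamma/2)\ell\rfloor,\qquad f_j(\ell)=F_{j-2}(\lfloor\kappa_j\ell\rfloor)\quad(j\ge4),$$
with constants $\kappa_j>0$. For a fixed integer $c$ and a large integer $s_0$, the recursion $s_{m+1}=f_j(s_m-c)-c$ is increasing and satisfies
$$s_m\ge F_{j-1}(\lfloor\kappa m\rfloor)\quad\text{for some }\kappa>0.\tag{4}$$
Indeed, a fixed iterate of $s\mapsto f_j(s-c)-c$ dominates $F_{j-2}$ for large $s$. This is clear for $j=3$. For $j\ge4$ the second iterate suffices, since $F_{j-2}(s)\ge2^s$.

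**Lemma 6.** Fix $\theta<1$. The $\kappa_j$ can be chosen so that the following holds for $3\le j<p$, small $\zeta$ and large $\ell$. Suppose that the error has type $j+1$, with
$$\alpha=a(u_{j+1})>0,\qquad\|u_{j+1}\|\le2\alpha,\qquad\|S(u)\|\le2^{-\ell}\alpha .$$
Let $y\in U_{j+1}$ satisfy $\|y\|\le2^{-\ell}\alpha$. Then a finite $\theta$-run returns to type $j+1$, preserves the higher registers, and replaces $u_{j+1}$ by $\frac12(u_{j+1}+y)$, up to an error of norm at most $2^{-f_j(\ell)}\alpha$.

**Proof.** For $j=3$, use one transfer with $Eu=a(u)\tilde y$, where $\tilde y$ is $y/\alpha$ rounded toward zero on the permitted grid.

Let $j\ge4$ and assume the result for $j-1$. Let $\delta$ be the initial signal, and let $S_j$ be the restriction of $S$ to $U_j$. By Lemma 5(i), both take values in the coordinates $j,\dots,p$. For small $\zeta$, $S_j$ has a right inverse $J$ on these coordinates, with values in the $g$-part of $U_j$ and $\|J\|\le2$. Thus $GJ=0$ and $G'J=0$. At type $j$, the signal will be $\delta+S_ju_j$.

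*Target values.* Put $\beta=\lfloor\ell/2\rfloor$. Choose $z\in U_j$ with
$$a(z)=1,\qquad Gz=-2^\beta J\delta/\alpha,\qquad G'z=2^\beta y/\alpha,\qquad S_jz=0 .$$
The first three conditions fix all but the $g$-part, which we adjust using $J$. For $0\le m\le m_*=\lfloor\ell/8\rfloor$, put
$$\alpha_m=2^{-\ell_0-1-2m}\alpha,\qquad r_m=\beta-\ell_0-1-2m,\qquad\bar u_m=\alpha_mz-J\delta .$$
Then $r_m\ge\ell/4-O(1)$, and
$$\delta+S_j\bar u_m=0,\qquad2^{-r_m}\alpha_m=2^{-\beta}\alpha,\qquad\bar u_m/\alpha_m=\mathbf 1_j+O(\zeta+2^{-\ell/2}).\tag{5}$$
The last relation ensures $\|u_j\|\le2a(u_j)$ at every use below.

A transfer with parameter $\ell_0$ and $Eu=2^{-\ell_0}a(u)\mathbf 1_j$ gives type $j$ with $u_j=\alpha_0\mathbf 1_j$. Fix a large $s_0$. For small $\zeta$ and large $\ell$, the estimate
$$\|u_j-\bar u_m\|\le2^{-s_m}\alpha_m\tag{6}$$
then holds for $m=0$.

*One round.* Suppose that (6) holds for some $m<m_*$. The signal is $O(2^{-s_m}\alpha_m)$. Apply the result for $j-1$ with correction $\bar u_m-u_j$ and parameter $s_m-c$, where the integer $c\ge4$ depends only on a bound for $\|S_j\|$. This gives
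$$u_j=\tfrac12\bar u_m+\xi,\qquad\|\xi\|\le2^{1-f_{j-1}(s_m-c)}\alpha_m,$$
with signal $\frac12\delta+S_j\xi$. There are two cases.

- If $\|\xi\|\le2^{-\ell}\alpha$, the signal is $O(2^{-\ell}\alpha)$. By (5), a transfer with parameter $r_m-2$ and $E=3\cdot2^{-r_m}G$ is allowed. Since $E\bar u_m=-3J\delta$, it produces $\bar u_{m+1}+\frac12(I+E)\xi$.
- If $\|\xi\|>2^{-\ell}\alpha$, then $\|\delta\|\le\|\xi\|$ and the signal is $O(\|\xi\|)$. Since $s_0$ is large, a transfer with parameter $\ell_0$ and $E=0$ is allowed. It produces $\bar u_{m+1}+\frac34J\delta+\frac12\xi$.

In both cases the distance to $\bar u_{m+1}$ is at most $2\|\xi\|$. Hence (6) holds at $m+1$ with $s_{m+1}=f_{j-1}(s_m-c)-c$.

*Completion.* By (4), a suitable $\kappa_j$ gives $s_{m_*}\ge f_j(\ell)\ge\ell$ for large $\ell$. The signal is now $O(2^{-\ell}\alpha)$. A transfer to type $j+1$ with parameter $r_{m_*}$ and $E=2^{-r_{m_*}}G'$ is therefore allowed. Since $E\bar u_{m_*}=y$, estimate (6) proves the assertion. ∎

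**Theorem 2.** For every $p\ge4$ and $\theta<1$, there are subspaces $V_1,\dots,V_p$, an initial error $e_0$, a constant $\kappa>0$, and a nonempty open set of representatives on which
$$N(m)\ge F_{p-2}(\lfloor\kappa m\rfloor)\quad\text{for all large }m.$$
For each such $m$, the bound is attained with positive probability by Algorithm 1, with optimal clustering, on the matrix of Lemma 2.

**Proof.** We may increase $\theta$, so assume $\theta^2\ge1-1/(4p)$. Take $e_0=(X_p\mathbf 1_p,\mathbf 1_p)$. As above, there is $z=\mathbf 1_p+O(\zeta)$ with $S_pz=0$.

Apply Lemma 6 repeatedly, with $j=p-1$ and $y=2^{-m}z-u_p$. For small $\zeta$, after $m$ applications we have
$$\|u_p-2^{-m}z\|\le2^{-s_m-m},\qquad s_{m+1}=f_{p-1}(s_m-c)-c.$$
Now make a transfer with parameter $s_m-c$ and $E=0$. Before its last step, the error has norm at least $\|u_p\|\ge2^{-m-1}>2^{-m-2}\|e_0\|$. Thus $N(m+2)\ge\gamma(s_m-c)$. The bound follows from (4) after decreasing $\kappa$.

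At every step of this run, $D>0$ and some $d_k$ vanishes. For small $\zeta$, all $\omega_k\ge1/(2p)$. The threshold defining $\mathcal U$ is therefore at most $(1-1/(4p))D^2$, so each chosen block has positive probability. ∎

## 4. Explicit Examples

The results in this section hold for **every** $\theta$-run with $\theta\ge\frac12$. They therefore hold for every realization of Algorithm 1 with optimal clustering.

### 4.1. Three Blocks in Dimension Six

Write $e=(v,u)\in\mathbb R^4\times\mathbb R^2$, and set
$$V_1^\perp=\mathbb R(1,0,3,0)\times\mathbb R^2,\qquad V_2^\perp=\mathbb R(1,0,0,3)\times\mathbb R^2,$$
$$V_3^\perp=\{(v,u):v=(10u_1,10u_2,0,0)\}.$$
These spaces intersect in $\{0\}$. For $\kappa>0$, take
$$c_1=(0,1,0,1,0,0),\quad c_2=(0,1,1,0,0,0),\quad c_3=(\kappa,-1,0,0,-10\kappa,10).$$

**Theorem 3.** Let $\theta\ge\frac12$.

(a) For $\kappa=1$ and $e_0=(90,100,0,0,9,10)$, every $\theta$-run has $\|e_k\|\asymp k^{-\log_2101}$.

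(b) For $\kappa=1$ and any sequence $\epsilon_k\to0$, there is an initial error from which every $\theta$-run converges to zero but has $\|e_k\|\ge\epsilon_k$ for all large $k$.

(c) Let $e_0=(500,10,0,0,50,1)$. For all representatives near those with $\kappa=1/100$, every $\theta$-run has $\|e_k\|=e^{-\Theta(\sqrt k)}$. In particular, $N(m)\asymp m^2$.

**Proof.** A *phase* starts in $V_3^\perp$ and ends with the next use of block 3. At its start, write $u_2=\kappa(1+\delta)u_1$ with $u_1,\delta>0$. Here $d_3=0$ and $d_1,d_2>0$, so blocks 1 and 2 alternate until block 3 is chosen.

After $\ell\ge1$ such steps, put $t=10^{2-\ell}$ and $s=u_1t/10$. Then $v$ equals $s(1,0,3,0)$ or $s(1,0,0,3)$. Consequently,
$$R:=\frac{d_3}{\max(d_1,d_2)}=K\Bigl(1+\frac{100\delta}t\Bigr),\qquad K=\frac{\sqrt2\,\kappa}{3\sqrt{101(1+\kappa^2)}}.\tag{7}$$
Block 3 is forbidden if $R<\frac12$ and forced if $R>2$. Its use gives
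$$u_1\leftarrow\frac{(1+t)u_1}{101},\qquad u_2\leftarrow\frac{u_2}{101},\qquad1+\delta\leftarrow\frac{1+\delta}{1+t}.\tag{8}$$
As long as $\delta$ stays positive, the error during phase $m$ is therefore $\asymp101^{-m}$.

Let $\kappa=1$, so that $1/31<K<1/30$. Given integers $3\le\ell_0<\ell_1<\cdots$, put
$$t_m=10^{2-\ell_m},\qquad1+\delta_m=\prod_{j\ge m}(1+t_j).$$
Then $t_m\le\delta_m\le e^{10t_m/9}-1\le1.2\,t_m$. For $\delta=\delta_m$, (7) gives $R\le13K<\frac12$ when $\ell<\ell_m$, and $R\ge101K>2$ when $\ell=\ell_m$. By (8), a run starting with $\delta_0$ has exactly $\ell_m+1$ steps in phase $m$.

For (a), take $\ell_m=2+2^m$. Euler's identity gives $\prod_{m\ge0}(1+10^{-2^m})=10/9$, which is the prescribed ratio $u_2/u_1$. Phase $m$ occurs at times $k\asymp2^m$.

For (b), start with $u_2=1$, and choose $\ell_m$ so large that $\epsilon_k\le101^{-m-1}$ for all $k\ge\ell_m$.

For (c), a nearby $c_3\in V_3$ is proportional to $(\kappa,-1,\varepsilon_3,\varepsilon_4,-10\kappa,10)$, with $\kappa$ near $1/100$. Define $\delta$ using this $\kappa$. Initially $\delta$ is near 1. For $0<\delta\le2$, phases still start with $d_1,d_2>0$, and (7) becomes
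$$R=K'(1+\varepsilon'+100\delta/t),$$
where $K'$ is near $1/2132$ and $\varepsilon'$ is near zero. Block 3 is thus forbidden when $\delta/t\le10$, in particular at $\ell=1$, and forced when $\delta/t\ge50$.

It follows that $10<\delta/t<500$ when block 3 is used. By (8), the new value $(\delta-t)/(1+t)$ lies in $[0.75\,\delta,\,0.998\,\delta]$. Hence phase $m$ has length $\asymp m+1$ and occurs at times $k\asymp m^2$. ∎

By Lemma 2, these examples come from linear systems of full column rank with arbitrarily tight clusters. In (a), the matrix can be scaled to have integer entries. The tangential cone condition holds with constant zero, so [1, Theorem 1] would give a linear rate. Its proof fails where the representative residual is replaced by the full residual.

### 4.2. A Positive Definite Complementarity Problem

For the Fischer–Burmeister equations, a power law needs no special arithmetic in the starting point. It arises because a representative equation converges quadratically, so that its block appears to be solved.

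For $10/91<\tau\le2$, let
$$M=\begin{pmatrix}10&3&0\\3&10&1\\0&1&\tau\end{pmatrix}\oplus\operatorname{diag}(1,2),\qquad z^*=(1,1,1,1,1)^T,\qquad q=-Mz^*.$$
The matrix is symmetric positive definite, and $z^*$ is the unique, strictly complementary solution. Put
$$\rho=1-\frac{(91\tau-10)^2}{8390(1+\tau^2)}\in(0,1),\qquad\alpha=-\log_2\rho .$$

**Theorem 4.** Apply Algorithm 1 to $\Phi(z)=0$ with $p=3$ and optimal K-means partitions. There is an open set, with $z^*$ in its closure, from which every run satisfies
$$\|z^{(k)}-z^*\|\asymp k^{-\alpha}.$$
The same holds for every $\theta$-run with $\theta\ge\frac12$. For $\tau=1$ we have $\alpha\approx0.715$, and $\alpha\to0$ as $\tau\downarrow10/91$.

**Proof.** The Jacobian at $z^*$ is $-M$. The partition $\{1\},\{2\},\{3,4,5\}$ has K-means cost at most $20/3$. Any other partition puts row 1 or 2 with another row and costs at least $45$. Rows $3,4,5$ are orthogonal, so the shortest of them, row 4, is strictly nearest to their centroid. Both choices persist near $z^*$.

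Let $m_1,m_2,m_3$ be the rows of the leading $3\times3$ block, and now let $Q_i$ project onto $m_i^\perp$ in $\mathbb R^3$. The unit vector $\nu=(3,-10,91)/\sqrt{8390}$ is orthogonal to $m_1$ and $m_2$, and $\langle\nu,Q_3\nu\rangle=\rho$. Write
$$y=(z_1-1,z_2-1,z_3-1)=t\nu+v,\qquad v\perp\nu,\qquad x=z_4-1.$$

For $i\le3$, we have $\phi_i=-w_i+O(w_i^2)$ and $\nabla\phi_i=-m_i+O(|w_i|)$. A step on row $i$ therefore maps $y$ to
$$Q_iy+O(\langle m_i,y\rangle^2).\tag{9}$$
The rows in block 3 have disjoint supports. That block applies (9) with $i=3$, together with scalar Newton steps in $z_4$ and $z_5$. Since $\phi_4=-x+\frac12x^2+O(x^3)$, it maps $x$ to $-\frac12x^2+O(x^3)$. Moreover,
$$d_3\asymp|x|,\qquad\max(d_1,d_2)\asymp\|v\|.$$

For small $\eta$, start in the open set
$$0<|x|<\eta|t|,\qquad\|z-z^*\|<2|t|<\eta .$$
Let a phase end with each use of block 3, and let $t_m,x_m$ be the values at the start of phase $m$.

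By (9) and greediness, each step in block 1 or 2 contracts $\|v\|$ by a fixed factor and changes $t$ by $O(\|v\|^2)$. Block 3 is allowed only when $\|v\|\le C|x_m|$, and is forced when $\|v\|\le|x_m|/C$. The phase is therefore finite, and the next one starts at
$$y=t_mQ_3\nu+O(t_m^2+|x_m|).\tag{10}$$
In particular, $t_{m+1}/t_m=\rho+O(|t_m|+|x_m/t_m|)$.

For small $\eta$, induction shows that $\|y\|\le2\rho^{-1/2}|t_m|$ at the start of each phase, and that $|t_m|$ and $|x_m/t_m|$ decrease at least geometrically. The relative errors are summable, so $|t_m|\asymp\rho^m$. Also $\log(1/|x_m|)\asymp2^m$, and $z_5$ converges quadratically in $m$. The error throughout phase $m$ is thus $\asymp\rho^m$.

It remains to find the phase lengths. The projection of $m_3$ onto $\nu^\perp$ is proportional to
$$\bigl(330-60(10+\tau)\bigr)m_1+\bigl(109(10+\tau)-180\bigr)m_2 .$$
Both coefficients are nonzero. By (10), the first step of phase $m\ge1$ therefore leaves $\|v\|\asymp|t_m|$. From then on, the row just used has residual $O(\|v\|^2)$, so blocks 1 and 2 alternate. Each step multiplies $\|v\|$ by $60/\sqrt{109\cdot110}+O(\|v\|)$.

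Phase $m$ consequently has length $\asymp\log|t_m/x_m|\asymp2^m$. It occurs at times $k\asymp2^m$, and $\rho^m\asymp k^{-\alpha}$. ∎

## 5. Conclusions

On linear systems, one generic representative per block suffices for convergence, but it does not guarantee a linear rate once there are three blocks. From five blocks on, the worst-case count for generic representatives lies at level $p-2$ of the Ackermann hierarchy.

The difficulty comes from reusing the representatives. Suppose that each one is redrawn uniformly from its block at every iteration, and let $\hat A$ be the row-normalized matrix, with $n_A$ rows. Then $\mathbb E D(e)^2\ge\|\hat Ae\|^2/n_A$. A $\theta$-greedy step reduces $\|e\|^2$ by at least $\theta^2D(e)^2$, so the argument of [3] restores a linear rate.

Several questions remain open. The bounds for $p=3,4$ leave a factor $\log m$, in the count and in the exponent respectively. Theorem 2 does not describe typical runs. The lower bounds use special row spaces, so they do not exclude a linear rate for almost every matrix. We have not proved a general upper bound for nonlinear systems or analyzed the multi-step method of [1].
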